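# The Worst-Case Price of Node-Wise Kalman Training, With and Without Noise Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive regression with the independent extended Kalman filter (IEKF), which keeps one covariance block per node. We ask how much loss this decoupling causes by itself, and whether any choice of the measurement noise levels can remove it. We work on noise-free linear data with bounded inputs, where the full filter without process noise has bounded cumulative loss. For fixed noise levels, we show that the worst-case loss of IEKF over $T$ steps is $\Theta(T^\alpha)$, and we find $\alpha$ for every partition of the $n$ weights. It equals $n/2$ whenever no node holds more than half of them. For adaptive noise levels, we prove a dichotomy. Bounded loss is achievable if the covariance is full or diagonal. For every partition in between, every tuning rule has worst-case loss $\Omega(T/(\log\log T)^2)$, even if it knows the true weights. If its gains stay away from one, its error can be held at a fixed fraction of the initial weight error forever.

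## I. Introduction

### A. Preliminaries

Training a recurrent network with the extended Kalman filter (EKF) takes quadratic time per step in the number of weights. The usual remedy is to discard the covariances between different nodes, which gives the independent EKF (IEKF) [2] and the decoupled EKF (DEKF) [3].

Vural, Ergüt and Kozat [1] aim to recover the lost accuracy through the artificial measurement noise. They give each node its own adaptive noise level and skip the updates inside a dead zone. Their convergence theorem assumes a bound $\bar\zeta$ on a residual that combines the nonlinearity of the network with the errors of all the other nodes. It concludes that the losses approach $[0,4\bar\zeta^2]$.

The second part of this residual is produced by the algorithm itself, and it remains when the model is linear and the data are exact. We therefore ask: *how large is the loss due to decoupling alone, and for which partitions can a choice of noise levels eliminate it?*

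### B. Prior Art and Comparison

The guarantees for block-diagonal filters in [1] and [4] are conditional. In [1] the condition is the residual bound, and in [4] the process noise must dominate the perturbation caused by decoupling. The dead-zone analysis in [5] concerns the unpartitioned filter. Block projections of the Kalman–Bucy filter are analyzed in [6] for models that share the block structure. The diagonal online Newton method has logarithmic regret under coordinate-wise exp-concavity [7], which the squared loss with general inputs does not satisfy.

Worst-case loss bounds for the full filter [8] and for the LMS algorithm [9] are classical, and they supply the positive half of our dichotomy.

The closest negative results are of two kinds. Rupp [10] shows that adaptive filters with time-varying matrix step sizes can diverge on worst-case inputs. Liu and Li [11] show that diffusion least squares, in which networked filters average their estimates, can diverge once the parameter has dimension at least two. Both works treat specified algorithms. Our lower bounds for adaptive noise cover all tuning rules at once, and our bounds for fixed noise match up to constants. We know of no earlier result of either type for block-diagonal filters. We borrow the standard Lyapunov function, also used in [1], and the log-determinant argument of least squares theory [12].

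### C. Contributions

1. We determine the worst-case loss of IEKF and DEKF with fixed noise levels, up to constants, for every partition (Theorem 1). The same mechanism occurs inside the LSTM (Corollary 1).
2. For every partition that is neither full nor diagonal, we show that no rule with gains bounded away from one can guarantee a small limiting error (Theorem 2).
3. We determine the best loss achievable by any tuning rule, for every partition, up to a factor of order $(\log\log T)^2$ (Theorem 3).

### D. Organization of the Paper

Section II sets up the problem and Section III describes the filters. Section IV states the results, and Section V concludes. The proofs are in the appendices.

## II. Model and Problem Description

Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1_j$ is the $j$th standard basis vector.

The LSTM of [1], with $n_x$ inputs, $n_s$ cells, one output and zero initial states, is

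$$
\begin{aligned}
&\mathbf z_t=\tanh(\mathbf W^{(z)}[\mathbf x_t;\mathbf y_{t-1}]),\qquad \mathbf c_t=\mathbf i_t\odot\mathbf z_t+\mathbf f_t\odot\mathbf c_{t-1},\\
&\mathbf y_t=\mathbf o_t\odot\tanh(\mathbf c_t),\qquad \hat d_t=\tanh(\mathbf W^{(d)}\mathbf y_t).
\end{aligned}\tag{1}
$$

Each of the gates $\mathbf i_t,\mathbf f_t,\mathbf o_t$ is the sigmoid of a linear function of $[\mathbf x_t;\mathbf y_{t-1}]$. A node is one row of a weight matrix. As in the analysis of [1], the target $d_t$ and the prediction $\hat d_t$ are the outputs of the unfolded network under the true weights $\boldsymbol\theta$ and the current estimate $\hat{\boldsymbol\theta}_t$.

Let $\boldsymbol\chi_t=\boldsymbol\theta-\hat{\boldsymbol\theta}_t$ and $e_t=d_t-\hat d_t$, and let $\mathbf h_t$ be the gradient of the prediction. Then $e_t$ equals $\mathbf h_t^T\boldsymbol\chi_t$ plus a nonlinear term. To isolate the decoupling, we work everywhere except in Corollary 1 with the linear model $d_t=\mathbf h_t^T\boldsymbol\theta$, for which

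$$
e_t=\mathbf h_t^T\boldsymbol\chi_t=\sum_{i=1}^K\mathbf h_{i,t}^T\boldsymbol\chi_{i,t}.\tag{2}
$$

Here the $n$ weights are split into $K$ nodes of sizes $n_1,\dots,n_K$. We call an input sequence *admissible* if $\|\mathbf h_t\|\le1$ for all $t$, so that the targets are bounded. The cumulative loss is $L_T=\sum_{t\le T}e_t^2$. A learner that never updates has $L_T\le T\|\boldsymbol\chi_1\|^2$.

## III. EKF-Based Adaptive Training Algorithms

### A. The Node-Wise Updates

Let $\mathbf P_{i,1}=p_1\mathbf I$ with $p_1>0$, and put $s_{i,t}=\mathbf h_{i,t}^T\mathbf P_{i,t}\mathbf h_{i,t}$. Given measurement noise levels $r_{i,t}\in(0,\infty]$ and a process noise level $q_t\ge0$, the updates are

$$
\boldsymbol\chi_{i,t+1}=\boldsymbol\chi_{i,t}-\frac{\mathbf P_{i,t}\mathbf h_{i,t}\,e_t}{s_{i,t}+r_{i,t}},\qquad
\mathbf P_{i,t+1}=\mathbf P_{i,t}-\frac{\mathbf P_{i,t}\mathbf h_{i,t}\mathbf h_{i,t}^T\mathbf P_{i,t}}{s_{i,t}+r_{i,t}}+q_t\mathbf I.\tag{3}
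$$

The *gain* of node $i$ is $\kappa_{i,t}=s_{i,t}/(s_{i,t}+r_{i,t})\in[0,1)$. If $\mathbf h_{i,t}=\mathbf 0$, the gain and both fractions in (3) are zero. We write $s_t=\sum_is_{i,t}$, and $\mathbf P_t$ for the matrix with diagonal blocks $\mathbf P_{i,t}$. Unless stated otherwise, $q_t=0$.

### B. Tuning Rules

A *tuning rule* selects the $r_{i,t}$ as arbitrary deterministic functions of the past, the current input and target, and even $\boldsymbol\theta$. The two *fixed rules*, with a constant $r>0$, are

$$
r_{i,t}=r\quad\text{(IEKF)},\qquad r_{i,t}=r+\sum_{j\ne i}s_{j,t}\quad\text{(DEKF)}.
$$

For $K=1$, both are the full EKF. Algorithm 1 of [1] uses $r_{i,t}=3s_{i,t}$ when $|e_t|>2\bar\zeta$, and $r_{i,t}=\infty$ otherwise.

We call a rule *capped* if all its gains are at most some $\bar\kappa<1$. The rule of [1] is capped with $\bar\kappa=1/4$. Every rule with noise levels bounded away from zero is also capped.

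## IV. Worst-Case Analysis

We first treat the fixed rules, and then allow arbitrary tuning.

### A. Performance with Fixed Noise Levels

Let $V_{i,t}=\boldsymbol\chi_{i,t}^T\mathbf P_{i,t}^{-1}\boldsymbol\chi_{i,t}$ and $V_t=\sum_iV_{i,t}$. The following lemma collects the facts about (3) that we need.

**Lemma 1.** *The following statements hold.*

1. *For every rule, $\mathbf P_{i,t+1}^{-1}=\mathbf P_{i,t}^{-1}+\mathbf h_{i,t}\mathbf h_{i,t}^T/r_{i,t}$ and*
$$
V_{i,t+1}-V_{i,t}=\frac{(e_t-\mathbf h_{i,t}^T\boldsymbol\chi_{i,t})^2}{r_{i,t}}-\frac{e_t^2}{r_{i,t}+s_{i,t}}.\tag{4}
$$
2. *For a fixed rule and inputs with $\|\mathbf h_t\|\le\gamma\le1$, we have $\sum_ts_t^2\le\gamma^2np_1(r+p_1)$.*

*Proof.* See Appendix A. ∎

For $K=1$, the first term on the right of (4) vanishes, and summation gives the classical bound

$$
L_T\le(1+r/p_1)\|\boldsymbol\chi_1\|^2.\tag{5}
$$

The next theorem gives what replaces (5) after decoupling.

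**Theorem 1.** *Let $K\ge2$, $m=\max\{n/2,n_1,\dots,n_K\}$, and*

$$
\alpha=\frac{\sqrt{n^2+12m(n-m)}-n}{2}.
$$

*There are $c,C>0$, depending only on $n$ and $p_1/r$, such that for both fixed rules, every $\boldsymbol\chi_1$ and every $T\ge1$,*

$$
c\,T^\alpha\|\boldsymbol\chi_1\|^2\le\sup_{\text{admissible inputs}}L_T\le C\,T^\alpha\|\boldsymbol\chi_1\|^2 .
$$

*Proof.* See Appendix A. ∎

**Remark 1.** Cutting the weights into two equal halves gives the same exponent, $n/2$, as keeping only the diagonal. Separating a single weight from a full filter raises the exponent from $0$ to $(\sqrt{n^2+12(n-1)}-n)/2$, which tends to $3$ as $n\to\infty$. For $n\ge3$, every nontrivial partition has $\alpha>1$, so its worst case is eventually worse than that of not training.

The LSTM can produce the gradients used in the lower bound.

**Corollary 1.** *Train the network (1), with $n_s\ge2$ and $n_x\ge3$, by either fixed rule. For every $T\ge n_s$, there are true weights $\boldsymbol\theta$, inputs with $\|\mathbf x_t\|\le2$, and a unit vector $\boldsymbol\chi$ such that the run started at $\boldsymbol\theta-\eta\boldsymbol\chi$ satisfies*

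$$
\lim_{\eta\to0}L_T/\eta^2\ge c\,T^{\,n_s(n_x-2)/2},
$$

*where $c>0$ does not depend on $T$. For the full EKF on the same data, the limit is at most $2+r/p_1$.*

*Proof.* See Appendix A. ∎

This corollary concerns the amplification of small initial errors, and its true weights depend on $T$.

### B. Performance with Arbitrary Tuning

Suppose that $1<K<n$, and number the nodes so that $n_1\ge2$. Let

$$
D=\min\{\|\boldsymbol\chi_{1,1}\|,\|\boldsymbol\chi_{2,1}\|\},
$$

and assume $D>0$.

Our inputs make the errors of nodes 1 and 2 nearly cancel. An update of node 2 then moves it away from the truth. An update of node 1 changes the shape of its covariance much faster than it reduces its error, and the distorted covariance can later be used to throw its weights far away. A node with one weight has no shape to distort.

**Theorem 2.** *Consider any rule with gains at most $\bar\kappa<1$, and put*

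$$
N=\max\Big\{100,\Big\lceil\log_2\frac{2}{1-\bar\kappa}\Big\rceil\Big\},\qquad \varepsilon=\frac{D}{250N}.
$$

1. *There is an admissible sequence on which $e_t=\varepsilon$ for every $t\ge1$. On this sequence, either the weights are unbounded or $\sum_t\sum_i\kappa_{i,t}<\infty$.*
2. *Suppose that the rule may also select $q_t\in[0,\bar q_t]$, where $\{\bar q_t\}$ is a fixed summable sequence. Then there is an admissible sequence on which $e_t=\varepsilon$ infinitely often.*

*Proof.* See Appendix B. ∎

**Remark 2.** Theorem 2 does not contradict the conditional statement in [1, Theorem 1], since the residuals on our sequence are of size $N\varepsilon$. It shows that the residual condition cannot be dropped, for that rule or any other capped rule.

**Remark 3.** For Algorithm 1 of [1] itself, a simpler example works with any process noise. Use one direction in each of two nodes, with errors $a\ge b\ge0$ and $7a/9>2\bar\zeta$. The input $(8,-1)/9$ gives $e\ge7a/9$ and maps $(a,b)$ to $(3a/4+b/32,\ 2a+3b/4)$. Alternating it with $(-1,8)/9$ therefore gives $e_t\ge 2^{t-1}\cdot7a/9$.

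We now remove the cap. Define the best achievable loss by

$$
\mathcal L_T^*=\inf_{\text{rules}}\ \sup_{\|\boldsymbol\chi_1\|\le1}\ \sup_{\text{admissible inputs}}L_T .
$$

**Theorem 3.** *The following statements hold.*

1. *If $K=1$ or $K=n$, then $\mathcal L_T^*\le4/3$ for all $T$.*
2. *If $1<K<n$, then for an absolute constant $c>0$ and all $T\ge16$,*
$$
\frac{c\,T}{(\log\log T)^2}\le\mathcal L_T^*\le T.
$$
3. *If $1<K<n$ and $D>0$, then for every rule and every integer $N\ge100$, some admissible sequence has $e_t=D/(250N)$ for all $t\le(N/6)^N$.*

*Proof.* See Appendix B. ∎

**Remark 4.** By the third statement, the worst-case time to reach accuracy $\varepsilon$ is superexponential in $D/\varepsilon$ under every rule. By Theorem 2, the best loss among rules with a given cap is exactly of order $T$. We have not optimized the numerical constants.

## V. Conclusion

With fixed noise levels, decoupling turns a bounded loss into a polynomial one, whose exponent depends only on the number of weights and the largest node. Tuning restores a bounded loss for diagonal covariances. For every other nontrivial partition, it improves on the worst case of not training by at most a factor of order $(\log\log T)^2$.

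We do not know whether that factor can be removed for uncapped rules. Our theorems also do not cover non-summable process noise, or mixtures of filters such as Algorithm 2 of [1].

## Appendix A

**Proof of Lemma 1.** The formula for the inverse is the matrix inversion lemma. Drop the indices, denote updated quantities by primes, and put $\zeta=e-\mathbf h^T\boldsymbol\chi$. By (3),

$$
\boldsymbol\chi'^T\mathbf P^{-1}\boldsymbol\chi'=V-\frac{2e(e-\zeta)}{s+r}+\frac{se^2}{(s+r)^2},\qquad
\mathbf h^T\boldsymbol\chi'=\frac{re}{s+r}-\zeta .
$$

Adding $(\mathbf h^T\boldsymbol\chi')^2/r$ to the first expression gives (4).

For a fixed rule, $s_{i,t}+r_{i,t}\le r+s_t\le r+p_1$. Hence

$$
s_t^2\le\gamma^2\|\mathbf P_t\mathbf h_t\|^2\le\gamma^2(r+p_1)\big(\operatorname{Tr}\mathbf P_t-\operatorname{Tr}\mathbf P_{t+1}\big),
$$

and the sum telescopes. ∎

**Proof of Theorem 1.** Dividing the covariances and noise levels by $r$, we may assume $r=1$ and $\mathbf P_1=p\mathbf I$. Then

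$$
1\le r_{i,t}\le r_{i,t}+s_{i,t}\le1+s_t\le1+p.\tag{6}
$$

Below, $c$ and $C$ depend only on $n$ and $p$, and may change between lines. For $x,y\ge0$, let

$$
\phi(x,y)=\lambda_{\max}\begin{bmatrix}-x&2\sqrt{xy}\\2\sqrt{xy}&-y\end{bmatrix}=\frac{\sqrt{x^2+14xy+y^2}-x-y}{2}.
$$

This function is nonnegative, symmetric and homogeneous of degree one. It is concave, because on $x+y=1$ it equals $(\sqrt{1+12x(1-x)}-1)/2$. We have $\alpha=\phi(m,n-m)$.

*Upper bound.* Fix $t$ and put $a_i=\mathbf h_i^T\boldsymbol\chi_i$. By Cauchy–Schwarz, for every set $I$ of nodes,

$$
\Big(\sum_{i\in I}|a_i|\Big)^2\le\Big(\sum_{i\in I}s_i\Big)\Big(\sum_{i\in I}V_i\Big).\tag{7}
$$

By (4), (6) and (7),

$$
V'-V=\sum_i\Big[\frac{a_i^2-2a_ie}{r_i}+\frac{e^2s_i}{r_i(r_i+s_i)}\Big]\le\sum_ia_i^2-2e^2+4s^2V.
$$

Split the nodes according to whether $a_i\ge0$ or $a_i<0$. Let $A_\pm$ be the sums of $|a_i|$, and $s_\pm$ the sums of $s_i$, over the two groups. By (7), we can write $A_\pm=\sqrt{s_\pm}\,u_\pm$ with $u_+^2+u_-^2\le V$. Therefore

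$$
\sum_ia_i^2-2e^2\le A_+^2+A_-^2-2(A_+-A_-)^2\le\phi(s_+,s_-)\,V.\tag{8}
$$

We next choose $w_i>0$ such that $\sum_iw_in_i=\alpha$ and $\phi(s_+,s_-)\le\sum_iw_is_i$ for every split.

If $m=n/2$, take $w_i=1/2$ and use $\phi(x,y)\le(x+y)/2$. Otherwise, let node 1 be the largest, let $(w_1,w_2)=\nabla\phi(m,n-m)$, and put $w_i=w_2$ for $i>2$. Differentiation gives $0<w_1\le w_2$. Homogeneity gives $\sum_iw_in_i=\alpha$, and together with concavity it gives $\phi(x,y)\le w_1x+w_2y$. Taking $x$ to be the sum over the group that contains node 1 proves the required inequality.

Put $S_t=\sum_{\tau<t}\sum_iw_is_{i,\tau}$. By (8) and Lemma 1, $V_t\le CV_1\exp(S_t)$. Hence

$$
e_t^2\le s_tV_t\le CV_1(S_{t+1}-S_t)\exp(S_t)\le CV_1\big(\exp(S_{t+1})-\exp(S_t)\big).\tag{9}
$$

At step $t$, $\log\det\mathbf P_i^{-1}$ increases by $\log(1+s_{i,t}/r_{i,t})$, which lies in $[s_{i,t}-s_t^2,\ s_{i,t}]$ by (6). Since $\mathbf P_{i,T+1}^{-1}\le(p^{-1}+T)\mathbf I$, we get

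$$
\sum_{t\le T}s_{i,t}\le n_i\log(1+pT)+C.
$$

Thus $S_{T+1}\le\alpha\log T+C$, and summing (9) proves the upper bound.

*Lower bound.* Fix $T'\ge2$ and put $\ell=\log T'$. Each input will involve at most one coordinate of any node, so $\mathbf P_t$ stays diagonal. Let $\boldsymbol\xi_t=\mathbf P_t^{-1/2}\boldsymbol\chi_t$. After changing the signs of the axes, we may assume $\boldsymbol\xi_1\ge\mathbf 0$ entrywise.

A *phase* is a tuple $(j,k,x,y)$, where $j$ and $k$ are coordinates in different nodes and $x,y>0$ are the amounts *spent* on them. Its matrix $\mathbf B$ is zero except on rows and columns $j,k$, where it equals

$$
\begin{bmatrix}-x/2&\sqrt{xy}\\\sqrt{xy}&-y/2\end{bmatrix}.
$$

The matrix $\exp(\mathbf B)$ has nonnegative entries and norm $\exp(\phi(x,y)/2)$.

*Step 1: growth phases.* If $m>n/2$, take the phases $(j,k,\ell/(n-m),\ell/m)$ for all $j$ in the largest node and all $k$ outside it. If $m=n/2$, number the coordinates modulo $n$, node by node, and take $(j,\,j+\lfloor n/2\rfloor,\,\ell/2,\,\ell/2)$ for every $j$. These pairs lie in different nodes because each node has at most $\lfloor n/2\rfloor$ coordinates.

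In both cases, there are at most $n^2$ phases, the total spent on each coordinate is $\ell$, and the values $\phi(x,y)$ sum to $\alpha\ell$.

*Step 2: links.* The top unit eigenvector of a growth phase has an entry whose square is at least $1/2$. At that coordinate, which we call the *pivot*, the diagonal entry of $\exp(\mathbf B)$ is at least $\frac12\exp(\phi(x,y)/2)$.

A *link* is a phase $(j,k,1/2,1/2)$. The $(j,k)$ entry of its exponential is $\exp(-1/4)\sinh(1/2)>1/3$. Since $K\ge2$, any two coordinates are joined by at most two links.

Start at the largest coordinate of $\boldsymbol\xi_1$, and precede each growth phase by links leading from the current coordinate to its pivot. Let $\mathbf E$ be the ordered product of all the exponentials, and let $\Gamma$ be the product of their norms. By nonnegativity,

$$
\|\mathbf E\boldsymbol\xi_1\|\ge c\,T'^{\alpha/2}\|\boldsymbol\xi_1\|,\qquad\Gamma\le C\,T'^{\alpha/2}.\tag{10}
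$$

*Step 3: realization by inputs.* Fix $\gamma\in(0,1]$. For a phase, put $\mathbf u=(\sqrt x\,\mathbf 1_j-\sqrt y\,\mathbf 1_k)/\sqrt{x+y}$, and feed

$$
\mathbf h_t=\sqrt{\eta_t}\,\mathbf P_t^{-1/2}\mathbf u
$$

until the $\eta_t$ sum to $x+y$. Choose $\eta_t$ so that $\|\mathbf h_t\|=\gamma$, except for a possibly smaller last step. Then $s_t=\eta_t$.

The logarithm of the $j$th diagonal entry of $\mathbf P_t^{-1}$ increases by at most $\eta_tu_j^2$ per step, and hence by at most $\ell+C$ in total. So $\operatorname{Tr}\mathbf P_t^{-1}\le CT'$ throughout. Every step with $\|\mathbf h_t\|=\gamma$ adds at least $\gamma^2/(1+p)$ to this trace. All the phases therefore end within $CT'/\gamma^2$ steps.

Write $r_{(j)}$ for the noise level of the node containing coordinate $j$. In these variables, (3) reads

$$
\xi_j'=\sqrt{1+\eta u_j^2/r_{(j)}}\ \Big(\xi_j-\frac{\eta\,u_j\,\mathbf u^T\boldsymbol\xi}{r_{(j)}+\eta u_j^2}\Big).
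$$

We have $\frac12\operatorname{diag}(u_1^2,\dots,u_n^2)-\mathbf u\mathbf u^T=\mathbf B/(x+y)$. Thus, by (6), the matrix of this step is within $C\eta^2$ of $\exp(\eta\mathbf B/(x+y))$. The latter has norm at least one, and these norms multiply to $\Gamma$. Expanding the product and using Lemma 1, the true transition matrix differs from $\mathbf E$ in norm by at most

$$
\Gamma\Big(\exp\Big(C\sum_t\eta_t^2\Big)-1\Big)\le\Gamma\big(\exp(C\gamma^2)-1\big).
$$

By (10), we can fix $\gamma$ independently of $T'$ so that some coordinate ends with $\xi_j^2\ge cT'^\alpha\|\boldsymbol\chi_1\|^2$.

*Step 4: collecting the loss.* Let $P$ be the current variance of that coordinate, and feed $\mathbf 1_j$ for $J=\lceil1/P\rceil\le CT'$ steps. Both fixed rules now use noise level $1$ at the active node, so $\xi_j^2$ is divided by $1+JP\ge2$. By (4), it falls by at most $e_t^2$ per step. The loss is therefore at least $cT'^\alpha\|\boldsymbol\chi_1\|^2$.

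The whole sequence has length at most $C_0T'$ for a constant $C_0$. For $T\ge2C_0$, take $T'=T/C_0$ and pad with zero inputs. For smaller $T$, one unit input parallel to $\boldsymbol\chi_1$ suffices. ∎

**Proof of Corollary 1.** Apply Theorem 1 to $n_s$ nodes of size $n_x-2$, with a unit initial error and horizon $\lfloor T/n_s\rfloor$. Here $\alpha=n_s(n_x-2)/2$. Let $\mathbf h_{k,\tau}$ be the part of the resulting input for node $k$ at time $\tau$.

We simulate time $\tau$ by $n_s$ steps $k=1,\dots,n_s$ of the LSTM, with inputs $[\mathbf h_{k,\tau};\,1/M;\,k/(Mn_s)]$ for a large $M$. Any remaining inputs are zero. Take $\mathbf W^{(z)}=\mathbf 0$ and $\mathbf W^{(d)}=[1,\dots,1]$. Using weights on the last two inputs only, give the input, forget and output gates of cell $j$ the arguments

$$
M(j-k+\tfrac12),\qquad -M(j-k+\tfrac12),\qquad M(k-n_s+\tfrac12),
$$

respectively.

At these weights, $\mathbf z_t=\mathbf c_t=\mathbf y_t=\mathbf 0$, so only the rows of $\mathbf W^{(z)}$ have nonzero gradients. The gradient for row $j$ is $o_{j,t}\mathbf g_{j,t}$, where

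$$
\mathbf g_{j,t}=i_{j,t}[\mathbf x_t;\mathbf 0]+f_{j,t}\mathbf g_{j,t-1}.
$$

As $M\to\infty$, this gradient tends to $[\mathbf h_{j,\tau};\mathbf 0]$ when $k=n_s$, and to zero when $k<n_s$.

Let $\boldsymbol\chi$ be the chosen unit error, placed in the corresponding entries of $\mathbf W^{(z)}$. The training recursion is smooth in $\eta$, and all its errors vanish at $\eta=0$. Its derivative at $\eta=0$ therefore obeys (2)–(3) with the gradients at $\boldsymbol\theta$. Hence $\lim L_T/\eta^2$ is the loss of that linear recursion. This loss is continuous in the gradients, and zero gradients leave the state unchanged, so the lower bound holds for large $M$.

For large $M$, all the gradients have squared norm at most $2$, and (4) gives the bound for EKF. ∎

## Appendix B

Both remaining theorems use one construction. Fix an integer $N\ge100$, and put

$$
\mu=1/N,\qquad R=2^N,\qquad A=D/250,\qquad\varepsilon=\mu A.
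$$

We use inputs supported on a plane of node 1 containing $\boldsymbol\chi_{1,1}$, and on the line of node 2 through $\boldsymbol\chi_{2,1}$. These subspaces are preserved by (3). Let $\mathbf v\in\mathbb R^2$ and $\mathbf P$ be the error and covariance in the plane, and let $y$ be the error on the line. Initially, $\|\mathbf v\|\ge D$ and $y\ge D$.

We choose each input from the current state. Since the rule is deterministic, this defines a fixed input sequence.

**Cancelling inputs.** For a unit vector $\mathbf g\in\mathbb R^2$, consider the input

$$
\mathbf h_1=\frac{A\,\mathbf g}{\mathbf g^T\mathbf v},\qquad h_2=-\frac{A-\varepsilon}{y}.\tag{11}
$$

It gives $e=\varepsilon$, and (3) becomes

$$
\mathbf v'=\mathbf v-\mu\kappa_1(\mathbf g^T\mathbf v)\frac{\mathbf P\mathbf g}{\mathbf g^T\mathbf P\mathbf g},\quad
\mathbf P'=\mathbf P-\kappa_1\frac{\mathbf P\mathbf g\mathbf g^T\mathbf P}{\mathbf g^T\mathbf P\mathbf g},\quad
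y'=\Big(1+\frac{\mu\kappa_2}{1-\mu}\Big)y.\tag{12}
$$

In particular, $y$ never decreases. The input is therefore admissible whenever

$$
|\mathbf g^T\mathbf v|\ge D/175.\tag{13}
$$

To *hold* $\mathbf g$ means to apply (11) repeatedly with the same $\mathbf g$. During a hold, put $\pi=\prod(1-\kappa_{1,t})$ and $\rho=\prod(1-\mu\kappa_{1,t})$. Since $\mathbf P'\mathbf g=(1-\kappa_1)\mathbf P\mathbf g$, the total effect of the hold is

$$
\mathbf v\mapsto\mathbf v-(1-\rho)(\mathbf g^T\mathbf v)\frac{\mathbf P\mathbf g}{\mathbf g^T\mathbf P\mathbf g},\qquad
\mathbf P\mapsto\mathbf P-(1-\pi)\frac{\mathbf P\mathbf g\mathbf g^T\mathbf P}{\mathbf g^T\mathbf P\mathbf g}.\tag{14}
$$

Suppose that we stop as soon as $\pi\le\pi_0$. Apply $1-\mu\kappa\ge(1-\kappa)^\mu$ to all steps but the last, and note that $\sum\kappa_{1,t}\ge1-\pi$. This gives, throughout the hold,

$$
(1-\mu)\pi_0^\mu\le\rho\le\exp(-\mu(1-\pi)).\tag{15}
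$$

A hold may last forever, in which case $\sum_t\kappa_{1,t}<\infty$.

Let $\omega\ge1$ be the condition number of $\mathbf P$. Let $a$ and $b$ be the absolute components of $\mathbf v$ along the eigenvectors of the larger and the smaller eigenvalue, respectively. The next lemma converts a large condition number into a large weight error.

**Lemma 2.** *If $\omega\ge R$ and $b>0$, there is a possibly empty hold with $\pi_0=1/2$, which we call a jump, during which $|\mathbf g^T\mathbf v|\ge0.9b$. If it ends, the new state satisfies*

$$
b'\ge(1-4\mu)b,\qquad a'\ge b\,\omega^{1/3},\qquad\omega\le\omega'\le\omega/\pi .
$$

*Proof.* Choose coordinates in which $\mathbf P=\lambda\operatorname{diag}(1,\omega)$ and $\mathbf v=(b,\sqrt\omega\,z)$. Since $\omega^{1/6}\ge2^{N/6}\ge32N$, the bound on $a'$ follows once we show $a'\ge\mu b\sqrt\omega/32$. If $|z|\ge\mu b/32$, the empty hold works.

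Otherwise, hold $\mathbf g\propto(1,\omega^{-1/2})$ until $\pi\le1/2$. By (15), $\rho\ge1-2\mu$ throughout, so

$$
|\mathbf g^T\mathbf v|=\frac{\rho\,(b+z)}{\sqrt{1+1/\omega}}\ge0.9b.
$$

At the end, (15) also gives $1-\rho\ge\mu/4$. Put $\delta=(1-\rho)(b+z)/2$ and $k=(1-\pi)/2<1/2$. By (14),

$$
\mathbf v'=\big(b-\delta,\ -\sqrt\omega\,(\delta-z)\big),\qquad
\mathbf P'=\lambda\begin{bmatrix}1-k&-k\sqrt\omega\\-k\sqrt\omega&(1-k)\omega\end{bmatrix}.
$$

Here $0.12\mu b\le\delta\le1.01\mu b$, and hence $\mu b/16\le\delta-z\le1.1\mu b$.

The smaller eigenvalue $\lambda_-$ of $\mathbf P'/\lambda$ is at most $1-k$. Its eigenvector is $(1,\sigma)$, where

$$
0\le\sigma=\frac{k\sqrt\omega}{(1-k)\omega-\lambda_-}\le\frac2{\sqrt\omega}.
$$

We have $(1+\sigma^2)^{-1/2}\ge1-2/\omega$. Projecting $\mathbf v'$ on $(1,\sigma)$ and $(\sigma,-1)$ therefore gives

$$
b'\ge(1-2/\omega)(1-3.21\mu)\,b\ge(1-4\mu)b,\qquad
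a'\ge(1-2/\omega)\frac{\mu b\sqrt\omega}{16}\ge\frac{\mu b\sqrt\omega}{32}.
$$

Finally, $\mathbf P'/\lambda$ has determinant $\pi\omega$, and its larger eigenvalue lies in $[(1+\pi)\omega/2,\ \omega]$. Thus

$$
\omega\le\frac{(1+\pi)^2}{4\pi}\,\omega\le\omega'\le\frac{\omega}{\pi}.\qquad∎
$$

**Cycles.** Define the *level* of a state by $U=a\,\omega^{-\mu}$. Initially $\mathbf P=p_1\mathbf I$, and we take $\mathbf v/\|\mathbf v\|$ as the top eigenvector, so that $U\ge D$. A *cycle* has two parts:

1. Hold the top eigenvector until $\pi\le1/(R\omega)$.
2. Perform up to $N$ jumps, stopping at the first *successful* one. A jump from condition number $\omega$ to $\omega'$ is successful if $\omega'\le\omega^{N/6}$.

**Lemma 3.** *In a cycle that starts at level $U\ge D$, every input satisfies $|\mathbf g^T\mathbf v|\ge D/140$, and so is admissible. If the cycle ends with a success, the new level is at least $500U$. If it ends with $N$ failures, then $\|\mathbf v\|\ge2^MD$, where $M=(N/6)^N$.*

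*Proof.* In the first part, (15) gives

$$
|\mathbf g^T\mathbf v|\ge(1-\mu)(R\omega)^{-\mu}a\ge0.495\,U.
$$

By (14), this hold only multiplies the eigenvalue of $\mathbf g$ by $\pi$. It therefore ends with $\mathbf g$ as the bottom eigenvector and with condition number at least $R$.

By Lemma 2, each of the jumps then starts with $\omega\ge R$ and

$$
b\ge0.495\,(1-4/N)^N\,U\ge0.495\cdot0.96^{100}\,U\ge U/125.
$$

Since $0.9/125>1/140$, the first claim follows.

After a success, the level is

$$
a'\omega'^{-\mu}\ge b\,\omega^{1/6}\ge2^{16}U/125\ge500U.
$$

If all the jumps fail, the last one starts with $\omega\ge R^{(N/6)^{N-1}}=2^{6M}$. It ends with $a'\ge2^{2M}D/125\ge2^MD$. ∎

**Proof of Theorem 2.** *First statement.* Under the cap, a jump ends with $\pi\ge(1-\bar\kappa)/2\ge1/R$. Hence $\omega'\le R\omega\le\omega^2$, and every completed jump is successful. We run cycles indefinitely. Each contains at least one step, all inputs are admissible by Lemma 3, and $e_t=\varepsilon$ for all $t$.

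If infinitely many cycles end, then $\|\mathbf v\|\ge U$ is unbounded. Otherwise some hold lasts forever, and $\sum_t\kappa_{1,t}<\infty$. By (12), $y$ is unbounded unless $\sum_t\kappa_{2,t}<\infty$. All other gains are zero.

*Second statement.* Before each cycle, we feed zero inputs until the remaining sum $Q$ of the $\bar q_t$ is small. This changes neither $\mathbf v$ nor the eigenvectors, and it cannot increase $\omega$, so the level does not fall. However long we wait, the covariance remains in the compact set $\{\mathbf P+q\mathbf I:0\le q\le\sum_t\bar q_t\}$.

During the cycle, we keep a shadow state $(\mathbf v^0,\mathbf P^0)$. It starts at the true state and follows (12) with the gains that the rule actually selects, without process noise. We take the directions and stopping times from the shadow, and form the inputs (11) from the true state.

The shadow cycle has at most two holds, and in each of them $\pi\ge(1-\bar\kappa)\pi_0$. Hence $\sum\kappa_{1,t}$ is bounded over the cycle, and $\mathbf P^0\ge\lambda_*\mathbf I$ for some $\lambda_*>0$. Both bounds are uniform in the gains and in the waiting time.

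The covariance map in (12) is monotone and homogeneous in $\mathbf P$, because

$$
\mathbf u^T\mathbf P'\mathbf u=(1-\kappa_1)\,\mathbf u^T\mathbf P\mathbf u+\kappa_1\min_{\tau\in\mathbb R}(\mathbf u-\tau\mathbf g)^T\mathbf P(\mathbf u-\tau\mathbf g).
$$

By induction, $\mathbf P^0\le\mathbf P\le\exp(Q/\lambda_*)\mathbf P^0$ throughout the cycle. The matrices that update $\mathbf v$ and $\mathbf v^0$ in (12) are therefore both $\mathbf I+O(\kappa_{1,t})$, and they differ by $O(Q\kappa_{1,t})$. Since the gains have bounded sum, $\|\mathbf v-\mathbf v^0\|=O(Q)$ uniformly over the cycle.

At the end of the cycle, the shadow has condition number at least $R$, so its level is stable under such perturbations. For small enough $Q$, Lemma 3 thus shows that the true inputs satisfy (13), and that the true level at least doubles if the cycle ends. The construction continues forever, and infinitely many of its inputs have the form (11). ∎

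**Proof of Theorem 3.** *First statement.* For $K=1$, use (5) with $r=p_1/3$. For $K=n$, take $r_{i,t}=P_{i,t}(2-h_{i,t}^2)$. Then (3) is the LMS update $\boldsymbol\chi_{t+1}=\boldsymbol\chi_t-\mathbf h_te_t/2$. It satisfies $\|\boldsymbol\chi_{t+1}\|^2\le\|\boldsymbol\chi_t\|^2-\frac34e_t^2$, and summation gives the claim.

*Third statement.* Run cycles until one ends with $N$ failures. Every error up to that time equals $\varepsilon$, so we are done if this never happens. Otherwise, $\|\mathbf v\|\ge2^MD$ by Lemma 3, and we hold $\mathbf g=\mathbf v/\|\mathbf v\|$. Each step multiplies $\mathbf g^T\mathbf v$ by at least $1-\mu>1/2$. Hence (13) holds for at least $M$ further steps, all with error $\varepsilon$.

*Second statement.* The rule that never updates gives the upper bound.

For the lower bound, take a unit $\boldsymbol\chi_1$ with $D=1/\sqrt2$, and let $N=\max\{100,\lceil\log\log T\rceil\}$. Then $M\ge16^N\ge\log T$, so $4^M\ge T$. Run cycles as above. If one ends with $N$ failures within the first $T-1$ steps, feed the unit vector $\mathbf v/\|\mathbf v\|$ to node 1 alone. This single step has loss at least $4^MD^2\ge TD^2$. Otherwise, the first $T$ errors all equal $\varepsilon$. In both cases,

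$$
L_T\ge\frac{T}{2\,(250N)^2}.
$$

Since $N\le100\log\log T$ for $T\ge16$, the proof is complete. ∎

## References

[1] N. M. Vural, S. Ergüt, and S. S. Kozat, "An efficient and effective second-order training algorithm for LSTM-based adaptive learning," arXiv:1910.09857.

[2] S. Shah, F. Palmieri, and M. Datum, "Optimal filtering algorithms for fast learning in feedforward neural networks," *Neural Networks*, vol. 5, 1992.

[3] G. V. Puskorius and L. A. Feldkamp, "Neurocontrol of nonlinear dynamical systems with Kalman filter trained recurrent networks," *IEEE Trans. Neural Netw.*, vol. 5, 1994.

[4] N. M. Vural, F. Ilhan, and S. S. Kozat, "Stability of the decoupled extended Kalman filter learning algorithm in LSTM-based online learning," arXiv:1911.12258.

[5] J. de J. Rubio and W. Yu, "Nonlinear system identification with recurrent neural networks and dead-zone Kalman filter algorithm," *Neurocomputing*, vol. 70, 2007.

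[6] A. N. Bishop, P. Del Moral, and S. D. Pathiraja, "Perturbations and projections of Kalman–Bucy semigroups," arXiv:1701.05978.

[7] V. Gupta, T. Koren, and Y. Singer, "A unified approach to adaptive regularization in online and stochastic optimization," arXiv:1706.06569.

[8] B. Hassibi and T. Kailath, "$H^\infty$ bounds for least-squares estimators," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[9] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[10] M. Rupp, "Adaptive filters: stable but divergent," *EURASIP J. Adv. Signal Process.*, art. 104, 2015.

[11] Z. Liu and C. Li, "When adaptive diffusion algorithm converges to true parameter?" arXiv:1810.00294.

[12] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.
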